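# Counting the Registers Needed to Incrementally Track Time-varying Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental tracker keeps a fixed number of real registers and revises them after each example. We ask how many registers it needs to follow a slowly drifting concept under every input distribution with a density. We allow all tame rules (those definable in the real field with exponentiation and restricted analytic functions) and any finite control. For a tame class with $n$ parameters and $p\ge2$ inputs whose decision boundaries meet an analytic nondegeneracy condition, the answer lies between $p(n+1-p)$ and $pn$. The larger figure is the cost of storing $n$ raw examples. The answer is exactly $\lfloor d^2/4\rfloor$ for half-spaces through the origin in $\mathbb R^d$, $d\ge3$, and exactly $p(n+1-p)$ for polynomial thresholds of degree at least two. For large sigmoid networks with one hidden layer, it is asymptotically the number of weights times the number of inputs. Below our lower bound, however slow the drift, some distribution keeps the asymptotic mistake rate above a fixed positive constant, from every initial state.

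## 1 INTRODUCTION

We want to know how much an algorithm must remember in order to follow a concept that changes over time. A memory-based tracker keeps a window of recent examples. An incremental tracker, such as a perceptron or a network trained on-line, keeps its weights and discards each example after use. Kuh, Petsche and Rivest (1991) gave an incremental rule for half-planes, COVER, which stores one angle and has a distribution-free mistake rate of $O(\sqrt\gamma)$ at drift rate $\gamma$. They also tested back-propagation, and pointed to higher dimensions and other geometric classes.

We show that storing the hypothesis is far from enough in general. The table gives the number of real registers that a tracker with tame rules needs if its mistake rate is to vanish with $\gamma$, uniformly over distributions with a density.

| Concept class | Parameters | Registers |
|---|---|---|
| Half-spaces through the origin in $\mathbb R^d$, $d\ge3$ | $d-1$ | $\lfloor d^2/4\rfloor$ |
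| Polynomial thresholds, degree $r\ge2$, $p\ge2$ inputs | $n=\binom{p+r}{r}-1$ | $p(n+1-p)$ |
| Sigmoid networks, $h\ge2$ hidden units, $p\ge2$ inputs | $W=h(p+2)+1$ | between $p((h-2)(p+1)+3)$ and $pW$ |

All three rows follow from one lower bound for nonlinear parametric classes. It holds even if the initial state is chosen with full knowledge of the distribution and the target. In the first two rows the cost is due to drift: for a fixed target, one register per parameter gives asymptotic mistake rate zero.

Helmbold and Long (1994) and Long (1999) obtained distribution-free tracking for every class of finite VC dimension, using windows that grow as the drift slows. Later efficient trackers for half-spaces restrict the distribution (Crammer et al., 2010; Hanneke et al., 2015) or assume a margin (Ma et al., 2026).

Memory lower bounds for learning have mostly counted bits and concerned a fixed target. Raz (2016) proved that parities need quadratic memory or exponentially many examples. For Gaussian regression, Sharan et al. (2019) and OpenAI (2026) showed that subquadratic memory slows convergence. Dagan et al. (2019) proved a quadratic bound for separating a given stream. Brown et al. (2022) obtained bounds of the form example size times hypothesis size, which weaken as the stream grows. Our bounds count real numbers, do not weaken with time, and are not directly comparable with these.

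We borrow three ideas. Following a subspace of known equations comes from Raz. Placing examples on both sides of a hidden hyperplane appears in Dagan et al. Measuring real-valued information by the rank of a derivative goes back to Abelson (1980). The main new steps are a transversality argument for nonlinear classes (Lemma 3) and the removal of whatever the tracker has learned in its unbounded past (Lemma 5).

## 2 DEFINITIONS

The instance space $X$ is $\mathbb R^p$ or the unit sphere of dimension $p$, with $p\ge2$. Instances $x_t$ are drawn independently from a fixed unknown distribution $P$ that has a density. At time $t$ an adversary picks a concept $c_t:X\to\{0,1\}$ from a class $C$. The tracker sees $x_t$, predicts its label, and is told $a_t=c_t(x_t)$.

A *$\gamma$-adversary* may use the whole past but must keep $P[c_t\ne c_{t-1}]\le\gamma$. It is *oblivious* if it ignores the instances and the tracker. The *asymptotic mistake rate* $\mu$ is the long-run fraction of wrong predictions. Our lower bounds hold for its lower limit and our upper bounds for its upper limit, almost surely.

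One real number can hold the digits of many others, so counting registers requires a restriction on the rules. We call a set or map *tame* if it is definable, with real constants, in $\mathbb R_{\rm an,exp}$. This covers finite compositions of arithmetic, comparisons, $\exp$, $\log$ and analytic functions restricted to compact boxes, as well as quantification over real variables. A *tame family* consists of the sections of one tame set or map. The structure is o-minimal (van den Dries et al., 1994), and we use these consequences (van den Dries, 1998).

- **(T1)** The members of a tame family of subsets of $\mathbb R$ are unions of boundedly many points and intervals.
- **(T2)** A tame set has a null boundary. For each finite $r$, a tame map on an open set is $C^r$ outside a closed null set. Tame maps cannot increase dimension, and the dimension of a tame set bounds the rank of any $C^1$ map into it.
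- **(T3)** From a tame family of nonempty sets one can choose elements by a tame map.

A *tracker with $k$ registers* has a tame state set $S$ of dimension at most $k$, an initial state $s_0$, and tame rules
$$\hat a_t=G(s_{t-1},x_t,\omega_t),\qquad s_t=F(s_{t-1},x_t,a_t,\omega_t).$$
Here the $\omega_t$ are independent uniform points of a unit cube. Taking $S=\{1,\dots,M\}\times\mathbb R^k$ shows that finite control is free. The tracker need not be conservative, and its predictions need not come from $C$.

Let $R(C)$ be the least $k$ with the following property. For every $\mu_0>0$ there are $\gamma>0$ and a tracker with $k$ registers that achieves $\mu\le\mu_0$ for every $P$ and every $\gamma$-adversary.

Put $q=p-1$. We say that $C$ has a *regular patch with $n$ parameters* if there are analytic local coordinates $(u,z)\in\mathbb R^q\times\mathbb R$ on $X$, and concepts $c_\alpha\in C$ for $\alpha$ near $0\in\mathbb R^n$, such that near the origin of the coordinates
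$$c_\alpha(u,z)=1\iff z\ge f(\alpha,u).$$
Here $f$ is analytic, $f(0,u)=0$, and $\psi(u)=\nabla_\alpha f(0,u)$ satisfies two conditions.

- **(R1)** The values of $\psi$ span $\mathbb R^n$.
- **(R2)** The vectors $\psi,\partial_1\psi,\dots,\partial_q\psi$ are linearly independent at some point.

The first says that every change of parameters moves the boundary. The second says that nearby boundary points impose different constraints, and it implies $n\ge p$.

A *box* is a product of bounded open intervals. We restrict $u$ to a small box $U$, so that the coordinates and $\psi$ are tame. By analyticity, $\psi$ spans $\mathbb R^n$ on every open part of $U$. Finally, define
$$\kappa(n,p)=\max_{1\le j\le n-1}\ j\min(p,\,n+1-j)\ \ge\ p(n+1-p).$$

## 3 ANALYSIS

We begin with the lower bound. The distribution will be concentrated on thin sheets around several decision boundaries. An example from a sheet gives, in effect, one linear equation for the parameters of that sheet. We show that holding $j$ such equations costs $j\min(p,n+1-j)$ registers, however they were obtained.

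Through Section 3.4, fix a regular patch and a $j$ attaining the maximum in $\kappa$. Put $q'=\min(q,n-j)\ge1$, and fix a tracker with
$$k<\kappa(n,p)=j(q'+1)$$
registers.

### 3.1 TAME FAMILIES

Two facts of a standard kind give us estimates that are uniform over a family.

**Lemma 1.** *Given a tame family of subsets of a box and $\beta>0$, there is a finite list of boxes such that every member of relative measure at least $\beta$ contains one of them.*

*Proof.* In one dimension this follows from (T1). In general, let $A$ have relative measure at least $\beta$. For a fraction at least $\beta/2$ of the points $x'$, the fiber of $A$ over $x'$ in the last coordinate has relative measure at least $\beta/2$. Each such fiber contains one of $M$ fixed intervals. For one of these intervals $Y$, the set $\{x':\{x'\}\times Y\subseteq A\}$ therefore has relative measure at least $\beta/(2M)$. These sets form a tame family, and induction applies. ∎

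**Lemma 2.** *Let $g_1,g_2,\dots$ be maps on a box, taken from one tame family. There are a subsequence and a smaller box on which the $g_\nu$ are $C^6$ with a common constant rank, and the orthogonal projections $\Pi_\nu$ onto $\ker Dg_\nu$ converge in $C^3$. The limiting field of subspaces is integrable. A sequence from a tame family with values in a fixed finite set can be made constant at the same time.*

*Proof.* Consider the points near which $g_\nu$ is $C^6$ of constant rank, the finite-valued function is constant, and every partial derivative of order at most five of each entry of $\Pi_\nu$ has constant sign in $\{-,0,+\}$. These sets form a tame family and have full measure by (T2). By Lemma 1, along a subsequence they contain a common box. We may assume that the rank and the finite value do not depend on $\nu$.

On this box the derivatives of order at most four are monotone along coordinate lines. If a function on a segment is bounded by $M$ and has a monotone derivative, that derivative is at most $2M/\delta$ in size at distance $\delta$ from the ends. The entries of $\Pi_\nu$ are bounded by one, so all their derivatives up to order four are uniformly bounded on a smaller box. The Arzelà–Ascoli theorem gives convergence.

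The kernels are closed under Lie brackets, and this property passes to $C^1$ limits. Frobenius's theorem gives integrability. ∎

### 3.2 THE COST OF HOLDING EQUATIONS

Suppose that a subspace is built by adding vectors $\psi(u_\sigma)$ and passing to smaller subspaces in any smooth way. The next lemma says that each dimension retained depends on at least $q'$ free parameters. We need it for $m$ subspaces at once.

**Lemma 3.** *Fix indices $i_1,\dots,i_\tau\in\{1,\dots,m\}$. For $0\le\sigma\le\tau$ and $i\le m$, let $B^i_\sigma\subseteq\mathbb R^n$ be a subspace of constant dimension, defined on a box in $U^\tau$ and depending in a $C^1$ way on $u_1,\dots,u_\sigma$ only. Suppose that $B^i_0=0$, that $\dim B^i_\sigma<j$ for $\sigma<\tau$, and that*
$$B^{i_\sigma}_\sigma\subseteq B^{i_\sigma}_{\sigma-1}+\langle\psi(u_\sigma)\rangle,\qquad B^i_\sigma\subseteq B^i_{\sigma-1}\quad(i\ne i_\sigma).\tag{1}$$
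*Then at some point the map $u\mapsto(B^1_\tau,\dots,B^m_\tau)$ has rank at least $q'\sum_i\dim B^i_\tau$.*

*Proof.* The derivative of a moving subspace $B$ in a direction $\xi$ is the linear map $B\to\mathbb R^n/B$ that sends the value of a section $b$ to $\partial_\xi b$ modulo $B$.

Consider tuples $(u,H_1,\dots,H_m)$ in which $H_i\supseteq B^i_\sigma(u)$ has codimension $q'$. Call a tuple *good* at step $\sigma$ if differentiation gives a surjection from directions $\xi$ onto
$$\bigoplus_i\operatorname{Hom}(B^i_\sigma,\ \mathbb R^n/H_i).$$
A good tuple at step $\tau$ proves the lemma. At step zero every tuple is good. We use three observations.

(a) With everything else fixed, the good choices of $H_i$ form a Zariski-open subset of the subspaces containing $B^i_\sigma(u)$. If there is one, they are dense.

(b) Goodness is an open condition, and at a good tuple the projection to $(H_1,\dots,H_m)$ is a submersion. Indeed, a variation $\dot H_i\in\operatorname{Hom}(H_i,\mathbb R^n/H_i)$ preserves the inclusion exactly when its restriction to $B^i_\sigma$ matches the derivative of $B^i_\sigma$. So a good tuple can be moved until $H_i$ lies in any given dense set.

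(c) Goodness survives replacing the moving subspaces by smaller ones, since restriction of linear maps is onto.

Let $E(y)$ be the span of $\psi(y)$ and its first partial derivatives. We claim that a dense set of subspaces $H$ of codimension $q'$ has the following property:

> $(*)$ $H$ is spanned by the spaces $E(y)\cap H$, taken over those $y\in U$ with $E(y)+H=\mathbb R^n$.

Choose generic $y_1,\dots,y_{n-q'}\in U$, and let $H$ be the span of the $\psi(y_a)$. By (R2), each $E(y_a)$ has dimension $q+1$. By (R1), adding the other $n-q'-1$ generic vectors raises this to $\min(n,n+q-q')=n$. Analyticity lets all these conditions hold together. So $H$ satisfies $(*)$ using only the points $y_a$. That is a Zariski-open condition on $H$, which proves the claim.

Now take a good tuple at step $\sigma-1$, and put $i=i_\sigma$. By (b), assume that $H_i$ satisfies $(*)$. Freeze $u_1,\dots,u_{\sigma-1}$ and write $B=B^i_{\sigma-1}$. Since $\dim B<j\le\dim H_i$, some $y$ has $E(y)+H_i=\mathbb R^n$ and $E(y)\cap H_i\not\subseteq B$. Thus $E(y)$ has dimension at least $q'+1$ modulo $B$. By analyticity, the same holds at some $y_0$ in the allowed range of $u_\sigma$, and we can also require $\psi(y_0)\notin B$.

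There is then a subspace $H^*\supseteq B+\langle\psi(y_0)\rangle$ of codimension $q'$ with $E(y_0)+H^*=\mathbb R^n$. The map $y\mapsto\psi(y)\bmod H^*$ vanishes at $y_0$ and is a submersion there. By the implicit function theorem, every $H'$ near $H^*$ has a point $y'$ near $y_0$ with the same two properties and with $\psi(y')\notin B$. By (a), we can choose such an $H'\supseteq B$ that is good at step $\sigma-1$.

Set $H_i=H'$ and $u_\sigma=y'$. The earlier variables give arbitrary derivatives on the old subspaces. The variable $u_\sigma$ leaves those subspaces fixed and gives an arbitrary derivative of $\psi(u_\sigma)$ modulo $H'$. So the tuple is good for the right-hand sides of (1), and (c) completes the step. ∎

### 3.3 WHAT THE STATE CAN DETERMINE

Write $V=(\mathbb R^n)^m$, and let $V_J$ be the sum of the blocks with indices in $J$. The next lemma says that a small state cannot determine the value of a new equation, even approximately.

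**Lemma 4.** *Let $I\subseteq\{1,\dots,m\}$, and let $L\subseteq V_I$ be a subspace that projects onto $V_J$ for every $J\subseteq I$ with $|J|\le k+1$. Fix $i_1,\dots,i_t$ with $i_t\in I$. On a box $Q\subseteq L\times U^t$, put*
$$\ell_\tau(v,u)=v_{i_\tau}\cdot\psi(u_\tau).$$
*For $\nu=1,2,\dots$, let $s^\nu_0,\dots,s^\nu_{t-1}:Q\to S$ come from one tame family. Suppose that $s^\nu_0$ is constant and that $s^\nu_\tau$ is a function of $(s^\nu_{\tau-1},u_\tau,\ell_\tau)$. Let positive numbers $\Delta_\nu$ tend to zero. Then, for some $\nu$, two points of $Q$ have the same $s^\nu_{t-1}$ and the same $u_t$, while their values of $\ell_t$ differ by exactly $\Delta_\nu$.*

*Proof.* Apply Lemma 2 for each $\tau<t$. The row space of $Ds^\nu_\tau$ converges to an integrable field $\Sigma_\tau$ of covectors, of dimension at most $k$. It depends only on $v,u_1,\dots,u_\tau$ and has no components along later variables. Let
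$$N_\tau=\Sigma_\tau\cap L^*$$
be the covectors in $\Sigma_\tau$ with no $\mathrm du$ component. These are the equations for $v$ that the state holds in the limit. We shrink the box whenever needed to keep the dimensions of the subspaces below constant.

*An upper bound on rank.* For fixed $v$, we claim that
$$\operatorname{rank}(u\mapsto N_\tau)\le k-\dim N_\tau.\tag{2}$$
Locally, $\Sigma_\tau$ is the row space of $D\chi$ for a submersion $\chi$ into $\mathbb R^{k'}$, with $k'\le k$. For fixed $v$, the map $u\mapsto\chi$ has rank $k'-\dim N_\tau$. Hence $(\chi,v)$ has constant rank, and its image is locally a manifold $Z$. The space $N_\tau$ is the annihilator of $\{\dot v:(0,\dot v)\text{ is tangent to }Z\}$, so it depends only on $(\chi,v)$. This proves (2).

*The induction.* Let $\iota:V\to L^*$ send a vector to its inner product with elements of $L$. By assumption, $\iota$ is injective on $V_J$ whenever $J\subseteq I$ and $|J|\le k+1$. We prove the following for $\tau<t$:

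> $N_\tau=\iota(\tilde N_\tau)$ for a moving subspace $\tilde N_\tau\subseteq V_{J_\tau}$, where $J_\tau\subseteq I$ and $|J_\tau|\le k$. The projections $B^i_\tau$ of $\tilde N_\tau$ to the blocks satisfy (1) and have dimension less than $j$.

For $\tau=0$ take $\tilde N_0=0$. Suppose the statement holds at $\tau-1$. Let $\lambda_\tau\in L^*$ be the covector $v\mapsto v_{i_\tau}\cdot\psi(u_\tau)$, which equals $\mathrm d\ell_\tau$ modulo $\mathrm du_\tau$.

If $i_\tau\notin I$, then $\lambda_\tau=0$, and we put $J'=J_{\tau-1}$. If $i_\tau\in I$, put $J'=J_{\tau-1}\cup\{i_\tau\}$. The proper subspace $B^{i_\tau}_{\tau-1}$ does not depend on $u_\tau$, so by (R1) we can shrink the box until it never contains $\psi(u_\tau)$. Injectivity on $V_{J'}$ then gives
$$\lambda_\tau\notin N_{\tau-1}.\tag{3}$$

In both cases the sum $\Sigma_{\tau-1}+\langle\mathrm du_\tau\rangle+\langle\lambda_\tau\rangle$ is direct. At any given point, the corresponding sums for large $\nu$ are therefore direct and converge to it. For such $\nu$, the map $(s^\nu_{\tau-1},u_\tau,\ell_\tau)$ has locally constant rank, and $s^\nu_\tau$ is constant on its fibers. So the row space of $Ds^\nu_\tau$ lies in the corresponding sum. Passing to the limit and intersecting with $L^*$ gives
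$$N_\tau\subseteq N_{\tau-1}+\langle\lambda_\tau\rangle\subseteq\iota(V_{J'}).$$

Let $\tilde N_\tau$ be the preimage of $N_\tau$ in $V_{J'}$. Its projections satisfy (1). A direction in which $N_\tau$ has zero derivative is also one in which every $B^i_\tau$ has zero derivative. Lemma 3, with $v$ fixed, and (2) now give
$$\dim N_\tau+q'\sum_i\dim B^i_\tau\le k<j(q'+1).$$
Since $\dim N_\tau\ge\dim B^i_\tau$, each $B^i_\tau$ has dimension less than $j$. At most $k$ of them are nonzero, and we let $J_\tau$ be their index set. This completes the induction.

*The two points.* The argument for (3) also applies at $\tau=t$. At the center of the final box, there is thus a vector $\xi$ annihilated by $\Sigma_{t-1}$, with no $u_t$ component, and with $\lambda_t(\xi)>0$.

Project $\xi$ orthogonally onto $\ker Ds^\nu_{t-1}$ at each point. The flows of these vector fields preserve $s^\nu_{t-1}$ and $u_t$. The fields converge uniformly, so for all large $\nu$ the flow from the center increases $\ell_t$ by at least a fixed positive amount before leaving the box. By continuity it passes through the increment $\Delta_\nu$. ∎

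### 3.4 THE LOWER BOUND

For small $\epsilon>0$ and $\theta=(\theta_1,\dots,\theta_m)\in(0,1)^{mn}$, let $x(\theta,i,u,\zeta)$ be the instance with coordinates
$$\bigl(u,\ \epsilon^2(\theta_i\cdot\psi(u)+\epsilon\zeta)\bigr).$$
Draw $i\le m$, $u\in U$ and $\zeta\in(-1,1)$ uniformly and independently. This gives a distribution $P_\theta$ with a density. We call $i$ the *sheet* of the instance.

For $\alpha\in[0,1]^n$ we have $f(\epsilon^2\alpha,u)=\epsilon^2(\alpha\cdot\psi(u)+O(\epsilon^2))$. On each sheet, the concept $c_{\epsilon^2\alpha}$ therefore agrees, except with probability $O(\epsilon)$, with the rule
$$\text{label }1\iff\theta_i\cdot\psi(u)+\epsilon\zeta\ge\alpha\cdot\psi(u).\tag{4}$$
When $\alpha=\theta_i$, this rule labels sheet $i$ by the sign of $\zeta$.

Fix a horizon $T$ and $\beta>0$. A *script* consists of a length $t\le T$, sheets $i_1,\dots,i_t$, and labels $a_1,\dots,a_{t-1}$. A *seed* for it consists of $(u_\tau,\zeta_\tau,\omega_\tau)_{\tau\le t}$ and one more number $\zeta'$, where $\zeta_t\in(0,1)$ and $\zeta'\in(-1,0)$.

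Start the tracker in a state $s$ and give it the first $t-1$ examples specified by the script and seed. The seed is *won* if the tracker would then predict $1$ at $x(\theta,i_t,u_t,\zeta_t)$ and $0$ at $x(\theta,i_t,u_t,\zeta')$, using $\omega_t$ both times.

For each script, the sets of won seeds form a tame family in $(s,\theta,\epsilon)$. Apply Lemma 1 with $\beta$ to get a finite list of boxes. We say that $s$ *resolves* sheet $i$ if, for some script with $i_t=i$, every seed in one of the listed boxes is won.

**Lemma 5.** *Let $S_0\subseteq S$ be a tame set of dimension at most $k_0$. For every sufficiently small $\epsilon$, there is a $\theta$ for which no state in $S_0$ resolves more than $k_0(k+1)$ sheets.*

*Proof.* Otherwise there is a sequence $\epsilon_\nu\to0$ along which every $\theta$ has such a state. Resolving is a tame condition. By (T3) we can tamely choose a state $g_\nu(\theta)\in S_0$, a set of more than $k_0(k+1)$ sheets that it resolves, and a witnessing script and box for each.

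By Lemma 2, we may assume that the sheets and witnesses are constant on a box of values of $\theta$, and that the projections $\Pi_\nu$ onto $\ker Dg_\nu$ converge there. Let $\theta^*$ be the center of the box, and let $L_0$ be the limiting kernel at $\theta^*$. It has codimension at most $k_0$ in $V$.

For $v\in L_0$, follow the vector field $\Pi_\nu v$ from $\theta^*$ for time $\epsilon_\nu$. We reach a point $\theta'$ with
$$g_\nu(\theta')=g_\nu(\theta^*),\qquad\theta'=\theta^*+\epsilon_\nu v+o(\epsilon_\nu),\tag{5}$$
uniformly for bounded $v$.

Next we discard the sheets about which the state may be informative. Start with $I=\{1,\dots,m\}$ and $L=L_0$. If $L$ does not project onto $V_J$ for some $J\subseteq I$ with $|J|\le k+1$, replace $I$ by $I\setminus J$ and $L$ by $\{v\in L:v_J=0\}$. Each replacement lowers the codimension of $L$ in $V_I$. So the process stops after discarding at most $k_0(k+1)$ sheets, and $L$ then meets the hypothesis of Lemma 4.

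Some resolved sheet remains in $I$. Take its script and box, and fix all $\zeta_\tau$, $\zeta'$ and $\omega_\tau$ at their central values in that box. Let the $u_\tau$ range over the box, and let $v$ range over a bounded box in $L$.

Fix $K>0$. Run the tracker from the single state $g_\nu(\theta^*)$ with the script's labels and the instances
$$x(\theta^*+K\epsilon_\nu v,\ i_\tau,\ u_\tau,\ \zeta_\tau).$$
Apply (5) to $Kv$. These instances, and the alternative last instance with $\zeta'$, are exactly those of $\theta'$ with the $\zeta$ values changed by $o(1)$. For large $\nu$ that seed lies in the witnessing box. So for all $(v,u)$ the last prediction is $1$ at $\zeta_t$ and $0$ at $\zeta'$. Passing to a subsequence, we can arrange this with $K=K_\nu\to\infty$.

The states in these runs satisfy the assumptions of Lemma 4. Use it with $\Delta_\nu=(\zeta_t-\zeta')/K_\nu$. It gives two runs with the same state $s_{t-1}$ and the same $u_t$, in which $K_\nu\ell_t+\zeta_t$ in one equals $K_\nu\ell_t+\zeta'$ in the other. The tracker then gives different predictions for the same state, instance and $\omega_t$, a contradiction. ∎

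Suppose that the tracker starts in a state that does not resolve sheet $i$, and that the concept sequence is fixed in advance. Condition on the sheets of the first $t\le T$ instances, with $i_t=i$. For each sequence of earlier labels, the probability of a won seed is less than $\beta$. For the labels that actually occur, it is therefore at most $2^T\beta$.

The actual last offset can be generated by choosing between $\zeta_t$ and $\zeta'$ with a fair coin. If the seed is not won, at least one choice is predicted wrongly under rule (4) with $\alpha=\theta_i$. Hence, if $c_t=c_{\epsilon^2\theta_i}$,
$$\Pr[\text{mistake at time }t]\ge\tfrac12(1-2^T\beta)-O(\epsilon).\tag{6}$$

Now let $\gamma>0$ be given. Take
$$T=2\lceil2/\gamma\rceil,\qquad m=2(k+1)^2,\qquad\beta=2^{-T-2}.$$
Choose $\epsilon$ small, and take $\theta$ from Lemma 5 with $S_0=S$. No state at all resolves more than half the sheets, and the right side of (6) is at least $1/4$.

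The adversary works in epochs of $T$ steps. At the start of each, it picks a sheet $i$ uniformly and independently. In the first half of the epoch it moves $\alpha$ along a segment to $\theta_i$, and in the second half it stays there. The active concept is $c_{\epsilon^2\alpha}$.

Along a segment, rule (4) changes the label of each instance at most once, and the probability swept out grows continuously. We can thus divide the segment into $T/2$ steps that each sweep probability at most $\gamma/2$. The actual concepts move by at most $\gamma/2+O(\epsilon)\le\gamma$ per step.

Whatever the past, the chosen sheet is unresolved by the epoch's starting state with probability at least $1/2$. At each step of the second half, the instance comes from that sheet with probability $1/m$. By (6), the conditional expected number of mistakes in the epoch is at least
$$\frac12\cdot\frac T2\cdot\frac1m\cdot\frac14=\frac T{16m}.$$
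The strong law for bounded martingale differences gives $\mu\ge1/(16m)$.

For a fixed target and any horizon $T$, take instead $m=1$, $S_0=\{s_0\}$ and $\beta=2^{-T}\eta$. Lemma 5 with $k_0=0$ leaves the only sheet unresolved, and (6) applies at every step. We have proved:

**Theorem 1.** *Let $C$ have a regular patch with $n$ parameters, with $p\ge2$, and let a tame tracker have $k<\kappa(n,p)$ registers.*

*(a) For every $\gamma>0$ there are a distribution with a density and an oblivious $\gamma$-adversary such that, from every initial state, almost surely*
$$\mu\ge\frac1{32(k+1)^2}.$$
*In particular, $R(C)\ge\kappa(n,p)$.*

*(b) For every $T$ and $\eta>0$ there are a distribution with a density and a fixed target such that the tracker, started at $s_0$, errs with probability at least $1/2-\eta$ at each of the first $T$ steps.*

### 3.5 THE UPPER BOUND

For the upper bound we guess a compressed sample and test it; see Floyd and Warmuth (1995) for sample compression. We need finitely many tame rules $h_1,\dots,h_M$, each turning $n$ instances into a classifier, with the following property:

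> For every concept and every $N>n$, almost surely some rule, applied to some $n$ of $N$ random instances, labels the other $N-n$ correctly.

Call $C$ *tame with $n$ parameters* if it is a tame family indexed by a subset of $\mathbb R^n$. For such a class there are finitely many tame rules such that, on any finite set of at least two instances, every concept agrees with one of the rules applied to an $n$-tuple from that set (Johnson and Laskowski, 2010; see also Aschenbrenner et al., 2016). Repeated arguments can be avoided by enlarging the list of rules. Holding the $n$ instances takes $pn$ registers.

Call $C$ *linear* if its concepts are $[w\cdot\phi(x)\ge0]$ for $w\ne0$, where $\phi:X\to\mathbb R^{n+1}\setminus\{0\}$ has polynomial components that are linearly independent on $X$. Here two rules suffice, namely the two orientations of the hyperplane spanned by $\phi(x_1),\dots,\phi(x_n)$.

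To see this, note that almost surely any $n+1$ of the $N$ feature vectors are independent. The cone of weakly consistent $w$ is then pointed and nonzero. An extreme ray is orthogonal to $n$ feature vectors and labels all the others correctly.

These two rules need only the span of the feature vectors read so far. The spans of $a$ independent feature vectors form a tame set of dimension at most $\min(ap,\,a(n+1-a))$. For $n\ge p\ge2$, the maximum over $a\le n$ is $\kappa(n,p)$.

In either case, fix a concept $c$ and a small $\epsilon$ with $1/\epsilon$ an integer. Let $\pi$ be the probability that, on $n$ random instances, some rule gives error at most $\epsilon$ against $c$. A union bound gives
$$1\le MN^n\bigl(\pi+e^{-\epsilon(N-n)}\bigr).$$
Taking $N=\lceil\epsilon^{-1}\log^2(1/\epsilon)\rceil$ shows that $\pi\ge\epsilon^{n+1}$ for all small $\epsilon$, uniformly in $P$ and $c$.

The tracker works in epochs of $\epsilon^{-(n+6)}$ steps and makes up to $\epsilon^{-(n+2)}$ trials in each. A trial reads $n$ instances, then counts the mistakes of all $M$ resulting classifiers on the next $\epsilon^{-3}$ examples. Once a classifier has an observed error of at most $3\epsilon$, the tracker uses it for the rest of the epoch. Until then it predicts $0$. All counters belong to the finite control.

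If $\gamma\le\epsilon^{n+7}$, the target stays within $\epsilon$ of its value $c$ at the start of the epoch. The probability that no trial would produce a classifier within $\epsilon$ of $c$ is at most $e^{-1/\epsilon}$. By Azuma's inequality, an observed error differs from the average of its conditional means by more than $\epsilon$ with probability at most $2e^{-1/(2\epsilon)}$.

For small $\epsilon$, then, with probability at least $1-\epsilon$ some classifier is accepted, and it is within $5\epsilon$ of $c$. Its error against the moving target is at most $6\epsilon$. The trials occupy at most a fraction $2\epsilon$ of the epoch. The conditional expected fraction of mistakes is thus at most $9\epsilon$ in every epoch, and the martingale strong law gives:

**Theorem 2.** *Let $C$ be tame with $n$ parameters. For every small $\gamma$, a deterministic tame tracker with $pn$ registers achieves $\mu=O(\gamma^{1/(n+7)})$ for every distribution with a density and every $\gamma$-adversary. If $C$ is linear with $n+1$ features and $n\ge p\ge2$, the same rate is achieved with $\kappa(n,p)$ registers. The implied constants depend only on $C$.*

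Thus a tame class with $n$ parameters that has a regular patch with $n$ parameters satisfies
$$p(n+1-p)\le R(C)\le pn.$$
For such a class, no tame incremental scheme saves more than $p(p-1)$ registers over storing $n$ raw examples.

## 4 CONCEPT CLASSES

We now exhibit regular patches for three classes.

### 4.1 HALF-SPACES

Let $\mathsf{HS}_d$ be the half-spaces through the origin in $\mathbb R^d$, with instances on the unit sphere. Use coordinates in which $x$ is proportional to $(1,u,z)$. The concepts $z\ge\alpha\cdot(1,u)$ form a regular patch with $\psi(u)=(1,u)$ and $n=p=d-1$. The class is linear, so Theorems 1 and 2 meet:

**Theorem 3.** *For $d\ge3$, $R(\mathsf{HS}_d)=\lfloor d^2/4\rfloor$.*

For $d\ge4$ this exceeds the $d-1$ registers that describe a half-space. So COVER has no distribution-free analogue in these dimensions that is tame and stores only its half-space.

With a fixed target the situation is different. In any linear class, keep a unit vector $w$, which takes $n$ registers. On a mistake at $x$, put $y=\phi(x)/|\phi(x)|$ and replace $w$ by $w-2(w\cdot y)y$. This is the reflection rule studied by Dasgupta et al. (2009).

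If $w^*$ is the unit target, each mistake raises $w\cdot w^*$ by $2|w\cdot y|\,|w^*\cdot y|$. The total increase is at most two, so the conditional expected increase tends to zero almost surely. That expectation is a continuous function of $w$ and vanishes only where the error vanishes. The error is also continuous, since $P$ has a density. By compactness the error tends to zero, and $\mu=0$.

### 4.2 POLYNOMIAL THRESHOLDS

Let $\mathsf{PT}_{p,r}$ consist of the concepts $[g(x)\ge0]$, where $g$ is a nonzero polynomial of degree at most $r\ge2$ on $\mathbb R^p$. Put $u=(x_1,\dots,x_{p-1})$ and $z=x_p-x_1^r$. Let $\phi'(x)$ list the $n=\binom{p+r}{r}-1$ monomials other than $x_1^r$.

By the implicit function theorem, the concepts $[z-\alpha\cdot\phi'(x)\ge0]$ form a patch with $\psi(u)=\phi'(u,u_1^r)$. A polynomial of degree at most $r$ that vanishes on a piece of $\{z=0\}$ is a constant multiple of $x_p-x_1^r$. This gives (R1). The components $1,u_1,\dots,u_q$ give (R2). Since $n+1\ge2p$, the maximum in $\kappa$ occurs at $j=n+1-p$.

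**Theorem 4.** *For $p,r\ge2$,*
$$R(\mathsf{PT}_{p,r})=p\left(\binom{p+r}{r}-p\right).$$

For example, a conic in the plane has five parameters, and tracking one takes exactly eight registers.

### 4.3 SIGMOID NETWORKS

Let $\sigma(y)=1/(1+e^{-y})$, and let $\mathsf{NN}_{p,h}$ consist of the concepts
$$\Bigl[\,b_0+\sum_{i=1}^h a_i\,\sigma(w_i\cdot x+b_i)\ge0\,\Bigr].$$
This class is tame with $W=h(p+2)+1$ parameters.

For a patch, use the concepts $[\sigma(x_p)\ge g(u)]$, where $g$ is a network with $h-1$ hidden units and inputs $u=(x_1,\dots,x_{p-1})$. Choose a base network $g_0$ with $g_0(0)=1/2$ and nonzero output weights. Let its hidden units be $\sigma(\Lambda_i(u))$, where the $\Lambda_i$ are nonconstant affine functions with distinct zero sets.

Put $z=\sigma(x_p)-g_0(u)$, and let $\alpha$ be the change in the weights of $g$. Up to nonzero factors, the $n=(h-1)(p+1)+1$ components of $\psi$ are
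$$1,\qquad\sigma(\Lambda_i),\qquad\sigma'(\Lambda_i),\qquad u_l\,\sigma'(\Lambda_i).$$
The components $\sigma'(\Lambda_1)(1,u)$ give (R2).

For (R1) we use a standard argument about poles (compare Fukumizu, 1996). A linear relation has the form
$$\beta_0+\sum_i\bigl(\beta_i\,\sigma(\Lambda_i)+A_i(u)\,\sigma'(\Lambda_i)\bigr)=0$$
with each $A_i$ affine, and it extends meromorphically to $\mathbb C^q$. Unit $i$ has poles on infinitely many parallel hyperplanes, none shared with another unit. The double poles force $A_i$ to vanish on all of them, so $A_i=0$. The simple poles then force $\beta_i=0$, and finally $\beta_0=0$.

**Theorem 5.** *For $p,h\ge2$,*
$$p\bigl((h-2)(p+1)+3\bigr)\le R(\mathsf{NN}_{p,h})\le pW.$$
*Hence $R(\mathsf{NN}_{p,h})=(1-o(1))\,pW$ as $p,h\to\infty$.*

On-line back-propagation with sigmoid or piecewise linear units is a tame tracker when it takes a bounded number of gradient steps per example with a tame loss. Momentum and per-weight step sizes add only a constant number of registers per weight. For large $h$, such a learner cannot track $\mathsf{NN}_{p,h}$ distribution-free unless it has $\Omega(p)$ times as many weights as the target, whatever its architecture.

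## 5 CONCLUSIONS

For tame trackers and regular classes with many more parameters than inputs, distribution-free tracking costs about one stored example per parameter. For half-spaces and polynomial thresholds we have found the exact cost. In those classes it is attained by keeping the span of the examples, and extra time, randomness and finite control cannot lower it.

The results have three limits. The hard distributions depend on the tracker and the drift rate, and we do not bound how thin their sheets must be, so Theorem 1 does not apply under a fixed margin. The bounds count real registers under tame rules and do not transfer directly to bits. Finally, the tracker of Theorem 2 is not conservative, and its guaranteed rate is far from the $O(\sqrt\gamma)$ available with a long window. We do not know the exact number of registers needed for that rate.
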